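# A SHORT PROOF OF STRONG CONSISTENCY FOR THE ROUNDED INTEGER-VALUED AUTOREGRESSIVE (RINAR(p)) PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Kachour's consistency theorems for the least squares estimator in the **RINAR(p)** model. One application of Fatou's lemma shows that the fitted predictor is eventually exact at each state. Convergence of the parameters is then read off from the points where rounding jumps, for rational and irrational coefficients alike. The proof needs no Lyapunov criterion, martingale, uniform law of large numbers or reduction to $p=1$, and the parameter space need not be compact. In the rational case it also gives a sharp limit set for the intercept, which corrects a remark of the original paper on odd denominators.

**Keywords:** Integer-valued time series, rounding, least squares, strong consistency.

**AMS classification code:** Primary 62M10, secondary 62F12.

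# 1 Introduction.

The classical autoregressions for counts are the **INAR** models of Al-Osh & Alzaid [1] (1987) and Du & Li [3] (1991), in which binomial thinning takes the place of multiplication. Their values and their coefficients are non-negative. To allow both signs, Kachour & Yao [6] (1009–2009 numbering aside, published in 2009) for $p=1$, and Kachour [4] (2009) for general $p$, used rounding instead. The **RINAR(p)** process is

$$X_t=\Big\langle \sum_{j=1}^p\alpha_jX_{t-j}+\lambda\Big\rangle+\varepsilon_t,\qquad t\ge1, \tag{1}$$

where $\langle u\rangle$ is the integer nearest to $u$, and the $\varepsilon_t$ are i.i.d., integer-valued and of mean zero.

The main result of [4] is the strong consistency of least squares, stated in two theorems. If some true coefficient is irrational, the whole parameter is recovered. If all are rational and their least common denominator $b$ is even, the coefficients are recovered and the estimated intercept approaches an interval of length $1/b$.

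The proof in [4] verifies the hypotheses of a general theorem on M-estimators. A Lyapunov criterion for powers of a companion matrix gives stationary moments. A martingale strong law and a truncation argument give the uniform limit of the contrast. This limit is discontinuous, so one must show both that its minimum identifies the parameter and that the minimum is well separated. The last step divides the parameter space into three regions, relies on [6], and has four further cases when the coefficients are rational. Later, Kachour [5] (2014) and Weiß & Zhu [12] (2024) avoided the identifiability problem by changing the model. We know of no other proof for (1) itself.

Here we first study the integers predicted by the fitted model, and only afterwards its parameters. At any fixed state, the prediction is eventually correct. Each correct prediction imposes linear inequalities on the estimator, and these pass to the limit although rounding is discontinuous. No separation estimate is therefore needed.

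The device of extracting a subsequence and applying Fatou's lemma to empirical frequencies is not new. Nguyen [8] (2017), following Seo & Lindsay [10] (2013), uses it for likelihood-type estimators with discrete i.i.d. data. It descends from the method of Wald [11] (1949) and the compactification of Kiefer & Wolfowitz [7] (1956). The Markov representation of (1), and the use of density modulo one and of common denominators, are in [4]. Our contribution is to combine these ideas through exact recovery of the predictor.

Section 2 states the ergodic property that we need. Section 3 states the two consistency theorems and the two propositions leading to them. All proofs are in section 4, and none uses a result of [4] or [6].

## 1.1 Some notations

Write $E=\mathbb Z^p$, $\mathbb H=\mathbb Z+\frac12$, $\|x\|_1=\sum_j|x_j|$ and $\alpha\cdot x=\sum_j\alpha_jx_j$. Let $q(e)=\mathbb P(\varepsilon_1=e)$. We regard the noise as taking its values in $S=\{e\in\mathbb Z:q(e)>0\}$.

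As in [4], ties are rounded away from zero: for $h\in\mathbb H$, we have $\langle h\rangle>h$ if $h>0$, and $\langle h\rangle<h$ if $h<0$. Since $\langle u\rangle$ is an integer within $\frac12$ of $u$, every $u\in\mathbb R$ and $h\in\mathbb H$ satisfy

$$u<h\ \Rightarrow\ \langle u\rangle<h\ \Rightarrow\ u\le h,\qquad\quad u>h\ \Rightarrow\ \langle u\rangle>h\ \Rightarrow\ u\ge h. \tag{2}$$

# 2 Ergodicity and stationarity of the process.

The vectors $Y_t=(X_t,\ldots,X_{t-p+1})$ form a Markov chain on $E$. Its initial state $Y_0$ is fixed and arbitrary.

We use the textbook ergodic theorem in the following form (Norris [9], Theorems 1.7.7 and 1.10.2; for unbounded $g$, Brémaud [2], Chapter 3). *An irreducible Markov chain $(W_t)$ on a countable set, with any initial law, satisfies one of the following.*

* **(A)** *The proportion of time spent in each state tends to $0$ almost surely, and there is no invariant probability.*
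* **(B)** *There is a unique invariant probability $\nu$, it charges every state, and $\frac1n\sum_{t=1}^ng(W_t)\to\nu(g)$ almost surely for each $g\in L^1(\nu)$.*

Define the joint frequencies of state and noise by

$$\pi_n(x,e)=\frac1n\,\#\{1\le t\le n:\ Y_{t-1}=x,\ \varepsilon_t=e\},\qquad (x,e)\in E\times S.$$

**Proposition 1.** *Let $(Y_t)$ be irreducible on $E$, with $\sum_j|\alpha_j|<1$ and $\mathbb E|\varepsilon_1|^k<\infty$ for some $k\ge1$. Then:*

1. *$(Y_t)$ satisfies* (B)*, and its invariant probability $\mu$ has a finite moment of order $k$.*
2. *Almost surely, $\pi_n(x,e)\to\mu(x)q(e)>0$ for all $(x,e)\in E\times S$.*

Part 1 contains Proposition 1 of [4]. The consistency proof uses only part 2, and no moment of $\mu$.

# 3 Estimation of parameters

For $\theta=(\alpha,\lambda)\in\mathbb R^p\times\mathbb R$, put

$$f(x;\theta)=\langle\alpha\cdot x+\lambda\rangle,\qquad \varphi_n(\theta)=\frac1n\sum_{t=1}^n\big(X_t-f(Y_{t-1};\theta)\big)^2 .$$

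The data follow (1) with parameter $\theta_0=(\alpha^*,\lambda^*)$. A least squares estimator $\hat\theta_n=(\hat\alpha_n,\hat\lambda_n)$ is any minimizer of $\varphi_n$ over the parameter space $\Theta$. Minimizers exist because $n\varphi_n$ takes non-negative integer values. We write $d$ for the distance given by the maximum norm.

**Assumption [H]**

1. The chain $(Y_t)$ with parameter $\theta_0$ is irreducible on $E$.
2. $\sigma^2=\mathbb E\varepsilon_1^2$ is finite.
3. $\sum_j|\alpha_j^*|<1$.
4. $\Theta$ is any subset of $\mathbb R^{p+1}$ containing $\theta_0$.

These are the hypotheses of [4], except that $\Theta$ is there a compact subset of $]-1,1[^p\times\mathbb R$. The exceptional null set in the results below does not depend on the choice of minimizers.

**Proposition 2.** *Under* [H]*, almost surely, for every $x\in E$,*

$$f(x;\hat\theta_n)=f(x;\theta_0)\quad\text{for all } n \text{ large enough (depending on } x). \tag{3}$$

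Everything after this proposition is deterministic.

**Proposition 3.** *If* (3) *holds for every $x\in E$, then $\hat\alpha_n\to\alpha^*$. Moreover, for all $x\in E$ and $h\in\mathbb H$,*

$$\begin{aligned} f(x;\theta_0)<h\ &\Longrightarrow\ \limsup\hat\lambda_n\le h-\alpha^*\cdot x,\\ f(x;\theta_0)>h\ &\Longrightarrow\ \liminf\hat\lambda_n\ge h-\alpha^*\cdot x.\end{aligned} \tag{4}$$

*In particular, let*

$$B=\{h-\alpha^*\cdot x:\ h\in\mathbb H,\ x\in E\}=\tfrac12+\mathbb Z+\alpha_1^*\mathbb Z+\cdots+\alpha_p^*\mathbb Z .$$

*Whenever $\beta,\beta'\in B$ and $\beta<\lambda^*<\beta'$, we have*

$$\beta\le\liminf\hat\lambda_n\le\limsup\hat\lambda_n\le\beta'. \tag{5}$$

The set $B$ consists of the intercepts at which some prediction $\langle\alpha^*\cdot x+\lambda\rangle$ jumps. It is either dense or an arithmetic progression, and these two possibilities give the two theorems.

## 3.1 Strong consistency when some $\alpha_j^*$ is irrational

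**Theorem 1.** *Under* [H]*, if some $\alpha_j^*$ is irrational, then $\hat\theta_n\to\theta_0$ almost surely.*

## 3.2 Strong consistency when every $\alpha_j^*$ is rational

Let $b$ be the least positive integer with $b\alpha^*\in\mathbb Z^p$. In [4], $b$ is the reduced denominator of a generator $\nu_0$ of the group $\sum_j\alpha_j^*\mathbb Z$. The two definitions agree, since an integer $m$ satisfies $m\alpha^*\in\mathbb Z^p$ exactly when $m\nu_0\in\mathbb Z$.

We shall see that $B=\frac12+\frac1b\mathbb Z$. Define an interval $I$ containing $\lambda^*$ as follows.

* **(a)** If $\alpha^*\ne0$ and $\lambda^*\notin B$, then $I$ is the open interval between the two points of $B$ adjacent to $\lambda^*$. Its length is $1/b$.
* **(b)** If $\alpha^*\ne0$ and $\lambda^*\in B$, then $I$ is the single point $\lambda^*$.
* **(c)** If $\alpha^*=0$, then $I=\{\lambda:\langle\lambda\rangle=\langle\lambda^*\rangle\}$. Its length is $1=1/b$.

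For even $b$, the limit set in Theorem 2 of [4] is $E_0=\{\alpha^*\}\times I_0$, where

$$I_0=\big\{\lambda:\ \langle\lambda\rangle=\langle\lambda^*\rangle,\ \ \lfloor b\,\mathrm{fr}(\lambda)\rfloor=\lfloor b\,\mathrm{fr}(\lambda^*)\rfloor\big\}$$

and $\mathrm{fr}(\lambda)$ is the fractional part of $|\lambda|$.

**Theorem 2.** *Under* [H]*, if every $\alpha_j^*$ is rational, then:*

1. *Whatever the parity of $b$, $d(\hat\theta_n,\{\alpha^*\}\times I)\to0$ almost surely.*
2. *If $b$ is even, then $I\subset I_0$, and hence $d(\hat\theta_n,E_0)\to0$ almost surely.*
3. *Every $\theta\in\{\alpha^*\}\times I$ satisfies $f(\cdot\,;\theta)=f(\cdot\,;\theta_0)$.*

Part 2 is Theorem 2 of [4]. Part 3 shows that the limit set in part 1 is sharp, since all its points define the same process.

**Example.** The simulations of [4] use $\alpha^*=(\frac3{25},\frac38,\frac15,-\frac14)$ and $\lambda^*=\frac52$. Here $b=200$ (the value $40$ given there is a slip of arithmetic) and $\lambda^*\in B$. This is case (b), so $\hat\lambda_n$ converges to $\lambda^*$ itself.

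**Remark.** For odd $b$, a comment after Theorem 2 of [4] announces a limit interval of length $\frac1b$, reduced to $\frac1{2b}$ when $\mathrm{fr}(\lambda^*)\in[0,\frac1{2b}[\,\cup\,[1-\frac1{2b},1[$. Part 1 proves the length $\frac1b$. The reduction, which also appears in Proposition 6 of [4], is false in general.

Indeed, take $p=1$, $\theta_0=(\frac13,0)$ and $\Theta=\{\frac13\}\times[-\frac18,\frac18]$, with centered square-integrable noise charging every integer. Then [H] holds, $\Theta$ is compact, and $I=\,]-\frac16,\frac16[$. By part 3, $\varphi_n$ is constant on $\Theta$, so $(\frac13,\frac{(-1)^n}8)$ is a least squares estimator. Its intercept approaches no interval of length $\frac16$.

# 4 Proofs

**Proof of Proposition 1**

Put $\rho=\sum_j|\alpha_j|$, $c=|\lambda|+\frac12+\|\varepsilon_1\|_{L^k}$ and $M=\max\{\|Y_0\|_1,\ c/(1-\rho)\}$. By (1) and the triangle inequality,

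$$\|X_t\|_{L^k}\le\rho\max_{1\le j\le p}\|X_{t-j}\|_{L^k}+c .$$

By induction $\|X_t\|_{L^k}\le M$ for all $t$, so $\mathbb E\|Y_t\|_1^k\le(pM)^k$. By Markov's inequality, each $Y_t$ lies in the finite set $\{x:\|x\|_1\le2pM\}$ with probability at least $\frac12$. Under (A), the expected proportion of time spent in this set would tend to $0$ by bounded convergence. Hence (B) holds. Bounded convergence also gives $\mu(\min\{\|\cdot\|_1^k,N\})\le(pM)^k$ for every $N$, and letting $N\to\infty$ gives the moment.

Now let $Z_t=(Y_{t-1},\varepsilon_t)$. This is a Markov chain on $E\times S$, because $Z_t$ determines $Y_t$ and $\varepsilon_{t+1}$ is independent of the past. It is irreducible: from any state, $(Y_t)$ can reach any $x\in E$, and the next noise value is then $e$ with probability $q(e)>0$. If $Y_{t-1}$ has law $\mu$, then $Z_t$ and $Z_{t+1}$ both have law $\mu\otimes q$, so this law is invariant. Thus $(Z_t)$ satisfies (B), which gives part 2 since $E\times S$ is countable. $\square$

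**Proof of Proposition 2**

By Proposition 1 and the strong law of large numbers, almost every sample path satisfies $\pi_n\to\mu\otimes q$ pointwise and $\frac1n\sum_{t=1}^n\varepsilon_t^2\to\sigma^2$. Fix such a path, and consider the integers

$$D_n(x)=f(x;\hat\theta_n)-f(x;\theta_0).$$

Since $X_t-f(Y_{t-1};\hat\theta_n)=\varepsilon_t-D_n(Y_{t-1})$, we have

$$\sum_{(x,e)\in E\times S}\pi_n(x,e)\,\big(e-D_n(x)\big)^2=\varphi_n(\hat\theta_n)\le\varphi_n(\theta_0)=\frac1n\sum_{t=1}^n\varepsilon_t^2\longrightarrow\sigma^2 . \tag{6}$$

Suppose that, for some $x_0$, we have $D_n(x_0)\neq0$ for infinitely many $n$. As $E$ is countable, a diagonal argument gives a subsequence of these $n$ along which every $D_n(x)$ has a limit $D(x)\in\mathbb Z\cup\{\pm\infty\}$. Then $|D(x_0)|\ge1$. Fatou's lemma, applied to the non-negative sum in (6) along this subsequence, gives

$$\sigma^2\ \ge\ \sum_{x\in E}\mu(x)\sum_{e\in S}q(e)\big(e-D(x)\big)^2\ =\ \sum_{x\in E}\mu(x)\big(\sigma^2+D(x)^2\big)\ \ge\ \sigma^2+\mu(x_0).$$

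The equality uses $\mathbb E\varepsilon_1=0$; if some $D(x)$ is infinite, both of its sides are $+\infty$. This contradicts $\mu(x_0)>0$. $\square$

**Proof of Proposition 3**

Two numbers that round to the same integer differ by at most $1$. So by (3), for each $x$ and all large $n$,

$$|(\hat\alpha_n-\alpha^*)\cdot x+\hat\lambda_n-\lambda^*|\le1 .$$

Use this at $x=0$ and at $N$ times the $j$-th unit vector, and subtract. We obtain $|\hat\alpha_{n,j}-\alpha_j^*|\le2/N$ for all large $n$. Since the positive integer $N$ is arbitrary, $\hat\alpha_n\to\alpha^*$.

If $f(x;\theta_0)<h$, then (3) and (2) give $\hat\alpha_n\cdot x+\hat\lambda_n\le h$ for all large $n$. Letting $n\to\infty$ proves the first line of (4). The second line follows by reversing the inequalities.

Finally, if $\lambda^*<\beta'=h-\alpha^*\cdot x$, then $f(x;\theta_0)<h$ by (2), so $\limsup\hat\lambda_n\le\beta'$ by (4). The lower bound in (5) is symmetric. $\square$

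**Proof of Theorem 1**

By Propositions 2 and 3, almost surely $\hat\alpha_n\to\alpha^*$ and (5) holds. The multiples of an irrational number are dense modulo one, so $B$ is dense in $\mathbb R$. We may therefore take $\beta$ and $\beta'$ in (5) arbitrarily close to $\lambda^*$. $\square$

**Proof of Theorem 2**

The group $\mathbb Z+\sum_j\alpha_j^*\mathbb Z$ lies between $\mathbb Z$ and $\frac1b\mathbb Z$, so it equals $\frac1m\mathbb Z$ for a positive divisor $m$ of $b$. Then $m\alpha^*\in\mathbb Z^p$, so $m=b$. Hence $B=\frac12+\frac1b\mathbb Z$.

1. Work on the almost sure event of Proposition 2, where $\hat\alpha_n\to\alpha^*$ by Proposition 3. In case (a), apply (5) to the endpoints of $I$. In case (c), apply (3) at $x=0$.

   In case (b), there is an $x\in E$ with $h=\alpha^*\cdot x+\lambda^*\in\mathbb H$. Choose $j$ with $\alpha_j^*\neq0$. Adding multiples of $b$ to $x_j$ shifts $h$ by multiples of the non-zero integer $b\alpha_j^*$, so we can give $h$ either sign. A choice with $h<0$ has $f(x;\theta_0)=\langle h\rangle<h$, and (4) gives $\limsup\hat\lambda_n\le\lambda^*$. A choice with $h>0$ likewise gives $\liminf\hat\lambda_n\ge\lambda^*$.

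2. If $b$ is even, then $B=\frac1b\mathbb Z$ and $\alpha^*\ne0$. Case (b) is immediate since $\lambda^*\in I_0$. In case (a), the functions $\langle\lambda\rangle$ and $\lfloor b\,\mathrm{fr}(\lambda)\rfloor$ are locally constant outside $\frac1b\mathbb Z$. They are therefore constant on $I$, and $I\subset I_0$.

3. Cases (b) and (c) are immediate. In case (a), $I$ does not meet $B$, so $\alpha^*\cdot x+\lambda$ avoids $\mathbb H$ as $\lambda$ ranges over $I$. Its rounded value is thus constant on $I$, for every $x\in E$. $\square$
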